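# Pursuit on a Graph by a Team That Cannot Communicate: NEXP-Completeness and a Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An evader crosses a directed acyclic graph whose nodes carry sensors. A sensor records the evader's passage and can be read only on the spot. Sundaram, Kalyanam and Casbeer proved that capture feasibility is NP-hard for one pursuer, and proposed extending their efficient node-sweeping policies to several pursuers. We prove lower bounds for every fixed number $k\ge2$ of pursuers who plan together but cannot communicate during the chase.

Capture feasibility is then NEXP-complete, so it unconditionally has no polynomial-time algorithm. This holds with out-degree $k+1$, unary travel times, rounded Euclidean flight times and any fixed speed advantage. Pursuers running independent copies of one randomized policy, computable in exponential time, achieve a fraction $1-(1-1/k)^k$ of the optimal capture probability. Approximating that probability within any better constant is NEXP-hard.

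For two pursuers and travel times written in binary, we prove two further results. Feasibility is NEXP-complete on one fixed network in which three roads have uncertain travel times, and it is NP-hard for node-sweeping policies on binary trees.

## 1 Introduction

The complexity of a pursuit game depends on what the players can see. With the number of pursuers as part of the input, Cops and Robbers is EXP-complete [Kinnersley, 2015]. Hunters and Rabbit, where the evader is invisible, is PSPACE-complete [Ben-Ameur and Maddaloni, 2026].

We study a model in which information has to be fetched. The evader drives through an acyclic road network, and a pursuer learns whether it has passed a node only by flying there. Krishnamoorthy et al. [2014] compute the largest entrance delay that one pursuer can afford, in time exponential in the number of routes. Cooperative pursuit on a Manhattan grid is treated by Krishnamoorthy et al. [2013]. The closest work, and the only published lower bound for this model that we know, is that of Sundaram et al. [2016]. They show that it is NP-hard to decide whether one pursuer can afford any positive delay. They also optimize over *node-sweeping* policies in linear time on bounded-degree trees, and suggest generalizations to several pursuers and to uncertain travel times.

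We determine limits on such generalizations when each pursuer knows only its own readings. First, for every fixed $k\ge2$, capture feasibility on acyclic networks is NEXP-complete. Second, unless EXP = NEXP, the best constant factor within which the capture probability can be approximated in exponential time is exactly
$$c_k=1-(1-1/k)^k .$$
This factor is achieved by pursuers who ignore one another. Third, for two pursuers and binary-encoded times, three uncertain roads make a single fixed network NEXP-complete, and the node-sweeping problem is NP-hard on binary trees with exact times.

NEXP-hardness is known for general team games, multi-prover proofs and decentralized control [Peterson and Reif, 1979; Babai et al., 1991; Bernstein et al., 2002; Rabinovich et al., 2003]. Those reductions keep part of the state hidden from the agent making an observation. Here a red sensor reveals the evader's entire state at the moment it passed. We get around this with lifts of walks to covering graphs, a classical notion [Gross and Tucker, 1987]. The constant $c_k$ and the random-coloring test that produces it come from Feige's [1998] work on set cover and maximum coverage. Ben-Ameur et al. [2026] prove NP-hardness at the related threshold $1-1/e$ for multi-robot monitoring.

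## 2 The Team Pursuit-Evasion Problem

**Definition 1.** An instance consists of a directed acyclic graph (DAG) with a single source $s$, a positive integer evader time $d_e$ on each edge, and an integer-valued metric $d_p$ of flight times between nodes. We require $d_p\le d_e$ on every edge. The sinks are called *goals*.

The evader chooses a *route* from $s$ to a goal, leaves $s$ at time 0 and never stops. Let $L$ be the longest duration of a route. A sensor is green until the evader reaches its node. From then on it is red and shows the time of passage.

All $k$ pursuers enter at $s$ at time $D$. A pursuer at a node reads the sensor, and then either waits one time step or flies directly to another node. It captures the evader if both are at the same node, possibly a goal, at the same time. We take time to be discrete. This loses nothing, because visit times can be rounded up and a reading determines all earlier readings of the same sensor.

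A *policy* maps one pursuer's own history to its next action. A *team policy* is a $k$-tuple of policies. A *randomized* team policy is any distribution on such tuples, so shared randomness is allowed. Define
$$V_k(D)=\max_{\text{randomized team policies}}\ \min_{\text{routes}}\ \Pr[\text{capture}].$$
This is nonincreasing in $D$. It equals 1 exactly when some deterministic team policy guarantees capture.

**Problem 1** (*Capture Feasibility Problem, $k$-CFP*). Is $V_k(D)=1$ for some $D>0$? Equivalently, is $V_k(1)=1$?

**Problem 2** (*Capture Probability Problem*). Given $D$, compute $V_k(D)$. A *$c$-approximation* is a number in $[cV_k(D),V_k(D)]$.

Throughout, exponential time means $2^{\mathrm{poly}}$ in the input length.

**Lemma 1.** *The $k$-CFP is in NEXP.*

*Proof.* For each route, guess the itinerary of each pursuer up to time $L$. Check that the itineraries are feasible and that every route ends in capture. For each pursuer and each pair of routes, check that the pursuer takes the same actions until its readings first differ. The guess and the checks take exponential time. ∎

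## 3 Pursuit-Evasion on Inspection Networks

We first show that travel times can confine each pursuer to reading one group of sensors and then making one choice.

**Definition 2.** An *inspection game* consists of the following data.

- A single-source DAG $\mathcal H$. Each node belongs to one of $k$ *lanes* or is *hidden*.
- A nonnegative integer *offset* on each arc.
- Disjoint nonempty sets $A_1,\dots,A_k$ of *stations*.
- For each sink, a nonempty list of *exits*. Each exit is a set of stations.

A *scenario* is a source-to-sink path together with an exit of its sink. Its *$j$-view* lists the lane-$j$ nodes on the path, each with the total offset accumulated up to it. A *strategy* is a lane $j$ together with a map $f$ from $j$-views to $A_j$. It *detects* a scenario if the station it selects belongs to the exit.

The game is *coverable* if there are $k$ strategies such that every scenario is detected by one of them. It is *$\theta$-evasive* if there is a distribution on scenarios under which any $k$ strategies all fail with probability at least $\theta$. Several strategies may use the same lane.

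**Proposition 1.** *Fix integers $k\ge2$, $\Delta>k$ and $\sigma\ge2$. From an inspection game one can construct in polynomial time an instance and a delay $D_0\ge(1-1/\sigma)L$ such that:*

1. *If the game is coverable, then $V_k(D_0)=1$.*
2. *If the game is $\theta$-evasive, then $1-V_k(D)\ge(1-k/\Delta)^2\theta$ for all $D\ge1$.*
3. *The source has out-degree $\Delta$, and all other out-degrees are at most 2. The nodes are distinct points of $\mathbb Z^2$, $d_p$ is Euclidean distance rounded up, and $d_e\ge\sigma d_p$ on every edge.*
4. *If all offsets are zero, then all times are polynomial in the size of the game, and all routes through a given node reach it at the same time.*

The roads in item 3 may cross and need not be straight.

*Proof.* **Roads.** For each exit $Z$ of each sink of $\mathcal H$, attach $\Delta$ *legs* to that sink. A leg is a path through one new node for each station in $Z$, ending at a new goal. Then replace the outgoing arcs of every node of out-degree above 2 by a binary tree of new hidden nodes, keeping each offset on the last arc. All other new arcs have offset 0.

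Call the result a *block*. Let $n_0$ be its number of nodes and $W$ the sum of its offsets. The network consists of $s$ and $\Delta$ copies of the block, with an edge from $s$ to the source of each.

**Positions.** Put
$$q=\max_j|A_j|,\quad M=(40q)^2,\quad h=440q,\quad Q=((k+1)h)^2,\quad K=4\sigma Q,\quad R=(n_0+2)K.$$
Assign the nodes of a block to the following *sites*.

| Site | Point | Nodes |
|---|---|---|
| post $j$ | $(R-Q-M,\ jh)$ | lane-$j$ nodes |
| $a$-th station of $A_j$ | $(R-Q,\ jh+40a)$ | leg nodes for that station |
| finish $F$ | $(R,0)$ | goals |
| depot | $(R+Q,0)$ | hidden nodes |

Let $O$ be the origin. Call an ordered pair of distinct sites *allowed* if it leads from a post to a station of the same lane, or from a post or station to $F$. We use two geometric facts.

- **(G1)** The polygonal path from $O$ through post $j$ and a station of $A_j$ to $F$ has length at most $R+2$. Indeed, each segment has some horizontal extent $\ell$ and vertical extent at most $\sqrt\ell$, so its length is at most $\ell+1/2$.
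- **(G2)** If a pair $(P,P')$ of distinct sites is not allowed, then $|OP|+|PP'|+|P'F|\ge R+40$. Indeed, a move to the left or to the depot adds at least $2M$ to the horizontal travel. A vertical move has length at least 40. A move from a post to another lane's station has length at least $\sqrt{M^2+100M}\ge M+40$.

Let $u_1=10n_0+W$ and $u_{i+1}=3Ru_i$. Place $s$ at $O$. In block $i$, place the nodes assigned to site $P$ at $u_iP$, $u_iP+(1,0)$, $u_iP+(2,0)$, and so on. Block $i$ has diameter at most $4Qu_i$. Its nodes lie at distances between $(R-2Q)u_i$ and $(R+Q+1)u_i$ from $O$.

**Times.** Let $D_0=\sigma u_{\Delta+1}$ and $T(s)=0$. Order the non-goal nodes of block $i$ topologically, and set $T=D_0+\ell Ku_i$ on the $\ell$-th of them. Set $T=D_0+(R+20)u_i$ on its goals. Define
$$d_e(v,w)=T(w)-T(v)+\text{offset}(v,w).$$
Edges inside block $i$ take time at least $Ku_i$, and edges leaving $s$ take time at least $D_0$. Items 3 and 4 follow. Also $L\le D_0+u_{\Delta+1}$, which gives $D_0\ge(1-1/\sigma)L$.

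An evader in block $i$ reaches its goal between times $D_0+(R+20)u_i$ and $D_0+(R+21)u_i$. It passes its last non-goal node by time $D_0+(n_0K+1)u_i$. Since $n_0K+1<R-2Q-1$, we obtain a third fact.

- **(G3)** Suppose a pursuer is within distance $u_i$ of $O$ at time $D_0$. When it next reaches block $i$, the evader has passed every non-goal node of that block that lies on its route.

**Item 1.** Give each pursuer one strategy $(j,f)$ of a cover. The pursuer treats the blocks in increasing order. In block $i$ it reads every sensor at post $j$. It then reads every sensor at the station selected by $f$, or at any station of $A_j$ if the readings form no view. If it finds a red leg node, it flies to the goal of that leg and waits. Otherwise it goes on to the next block.

Suppose inductively that it sets out for block $i$ by time $D_0+u_i$, and hence from within distance $u_i$ of $O$. Moves within sites and rounding cost at most $5n_0+3\le u_i$. By (G1), it completes the block, including any flight to a goal, by time $D_0+(R+5)u_i\le D_0+u_{i+1}$. This continues the induction. In the evader's block the readings are final by (G3). A pursuer whose strategy detects the scenario therefore reaches the right goal in time.

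**Item 2.** Fix $D\ge1$ and a deterministic team policy. Let the evader choose a uniform block, a scenario from the evasive distribution, and a uniform one of the $\Delta$ legs of its exit.

Up to time $D_0$ only $s$ is red. The pursuers' positions at time $D_0$ are therefore independent of the route. Here we interpolate flights linearly, and place a pursuer at $O$ if it has not yet entered. Call block $i$ *exposed* if some pursuer's distance from $O$ at that time lies in $(u_i,u_{i+1}]$. At most $k$ blocks are exposed.

Suppose the evader uses an unexposed block $i$. A pursuer farther than $u_{i+1}$ from $O$ needs more than $(2R-Q-1)u_i>(R+21)u_i$ time to reach the block, so it cannot capture.

Now consider a pursuer within $u_i$ of $O$. By (G3) it can capture only at a goal. If after time $D_0$ it visits a non-allowed pair of sites of block $i$ and then a goal, (G2) shows that this takes time at least
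$$(R+40)u_i-u_i-5n_0>(R+21)u_i,$$
which is too long. Thus, whenever it captures, the sites of block $i$ that it visits after $D_0$ form a subsequence of
$$(\text{a post},\ \text{one station of the same lane},\ F).\tag{1}$$

The first site of block $i$ that it visits after $D_0$ is the same for all routes through the block. Let $j$ be the lane of that site, or $j=1$ if there is no such lane. For a $j$-view $\omega$, define the *reference run* by feeding the policy the following readings: after $D_0$, post $j$ of block $i$ reports $\omega$, and all other readings away from $s$ are green. Let $f(\omega)$ be the first station of $A_j$ in block $i$ that this run visits after $D_0$, chosen arbitrarily if there is none.

Suppose $(j,f)$ fails to detect the scenario, but the pursuer captures on one of its legs. We claim that its readings before the capture agree with the reference run. Goals are green until the capture. By (1), a first disagreement could therefore only be a red reading at the first station visited, which is $f(\omega)$. The leg has no node there, and the claim follows.

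The $\Delta$ legs reach different goals at the same time, and the reference run is at no more than one of them at that time. So this pursuer captures on at most one leg. With probability at least $\theta$, none of the extracted strategies detects the scenario, and then at least $\Delta-k$ legs escape. The evader thus escapes with probability at least $(1-k/\Delta)^2\theta$. Its distribution does not depend on the team policy, so averaging gives the same bound for randomized team policies. ∎

## 4 NEXP-Completeness of the Capture Feasibility Problem

### 4.1 Periodic Label Cover

We reduce from a constraint problem of exponential size that is described by a small graph. It is a periodically specified problem in the spirit of Marathe et al. [1998].

**Definition 3.** An instance of *Periodic Label Cover* over an alphabet $\Sigma$ is a bipartite multigraph on $X\cup Y$ without isolated vertices. Each edge $e$ carries a shift $\gamma(e)\in\mathbb F_2^m$ and a partial map $\pi_e:\Sigma\to\Sigma$. A labeling assigns to each vertex $w$ a function $\lambda_w:\mathbb F_2^m\to\Sigma$. The *value* is the maximum over labelings of
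$$\Pr\big[\pi_e(\lambda_x(v))=\lambda_y(v+\gamma(e))\big],$$
where the edge $e=xy$ and the vector $v\in\mathbb F_2^m$ are uniform.

**Lemma 2.** *For every $\delta>0$ there is an alphabet for which it is NEXP-hard to distinguish value 1 from value at most $\delta$.*

**Lemma 3.** *Lemma 2 remains true for simple graphs that have no 4-cycles and have minimum degree at least $1/\delta$.*

Lemma 2 is assembled from standard components of probabilistically checkable proofs in Appendix A. Lemma 3 is proved in Appendix B.

### 4.2 The Reduction

**Theorem 1.** *Fix integers $k\ge2$, $\Delta>k$, $\sigma\ge2$ and a real $\varepsilon>0$. It is NEXP-hard to distinguish instances in which*

- *(Yes) $V_k(D)=1$ for some $D\ge(1-1/\sigma)L$, from instances in which*
- *(No) $1-V_k(D)\ge(1-k/\Delta)^2\big((1-1/k)^k-\varepsilon\big)$ for every $D\ge1$.*

*This holds for instances that satisfy item 3 of Proposition 1, have unary travel times, and have only one possible arrival time at each node.*

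The idea is easiest to see for two pursuers. We would like the evader to shuttle along one edge $xy$, showing $v$ to one pursuer and $v+\gamma(xy)$ to the other, one bit per round. A node cannot store the edge, because its sensor would then reveal it. So nothing prevents the evader from wandering through the graph. The absence of 4-cycles lets each pursuer correct for the wandering, while a shuttling evader reveals only one endpoint to each.

*Proof.* Take an instance from Lemma 3 with $\delta=\varepsilon/k^2$. We build an inspection game with zero offsets that runs $k-1$ walks side by side.

**The DAG.** The lane-$j$ nodes are the tuples $(i,j,w,a)$ with $1\le i\le m$, $a\in\mathbb F_2^{k-1}$ and
$$w\in U_j:=Y^{j-1}\times X^{k-j}.$$
There are three kinds of arcs.

- A hidden source is joined to every node $(1,1,w,a)$.
- Let $j<k$, and let $y$ be a neighbor of $x=w_j$. Then $(i,j,w,a)$ is joined to the node $(i,j+1,w',a')$ obtained by replacing $w_j$ with $y$ and adding the $i$-th bit of $\gamma(xy)$ to $a_j$.
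- For $i<m$, the node $(i,k,w,a)$ is joined to every $(i+1,1,w',a')$ such that $w'_b$ is adjacent to $w_b$ for all $b$.

In each component $b$, a path traces a walk $x_1,y_1,\dots,x_m,y_m$. It carries a bit $\xi_i$ at $x_i$ and the bit $\xi'_i=\xi_i+\gamma(x_iy_i)_i$ at $y_i$. In that component, the $j$-view consists of all pairs $(x_i,\xi_i)$ if $b\ge j$, and of all pairs $(y_i,\xi'_i)$ if $b<j$.

**Stations and exits.** Let $A_j=U_j\times\Sigma^{k-1}$. Consider a sink $(m,k,\bar w,a)$. A station $(w,\alpha)\in A_j$ *names* $\beta\in\Sigma^{k-1}$ at this sink if

- for each $b<j$, we have $w_b=\bar w_b$ and $\beta_b=\alpha_b$; and
- for each $b\ge j$, the pair $w_b\bar w_b$ is an edge and $\beta_b=\pi_{w_b\bar w_b}(\alpha_b)$.

A station names at most one element. The sink has one exit for every coloring $\chi:\Sigma^{k-1}\to\{1,\dots,k\}$. For each $j$, this exit contains the stations of $A_j$ that name an element of color $j$. Since $k$ and $\Sigma$ are fixed, the game has polynomial size.

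**Value 1 implies coverability.** Fix a perfect labeling, an arbitrary path and one component. Define $v,v'\in\mathbb F_2^m$ by
$$v_i=\xi_i+\sum_{l=i}^{m-1}\big(\gamma(x_ly_l)+\gamma(x_{l+1}y_l)\big)_i,\qquad
v'_i=\xi'_i+\sum_{l=i}^{m-1}\big(\gamma(x_{l+1}y_l)+\gamma(x_{l+1}y_{l+1})\big)_i .$$
The $l$-th term of the first sum vanishes if $x_l=x_{l+1}$. Otherwise $y_l$ is the unique common neighbor of $x_l$ and $x_{l+1}$. Hence the pairs $(x_i,\xi_i)$ determine $v$. In the same way, the pairs $(y_i,\xi'_i)$ determine $v'$. Adding the two formulas and telescoping gives
$$v'=v+\gamma(x_my_m).\tag{2}$$

Use one strategy in each lane. In component $b$, the lane-$j$ strategy selects $(x_m,\lambda_{x_m}(v))$ if $b\ge j$, and $(y_m,\lambda_{y_m}(v'))$ if $b<j$. By (2), all $k$ selected stations name the same element $\beta$. The strategy in lane $\chi(\beta)$ detects the scenario.

**Value at most $\delta$ implies evasiveness.** Independently in each component, choose a uniform edge $xy$ and a uniform $v$. Set $x_i=x$, $y_i=y$ and $\xi_i=v_i$ for all $i$. Each lane then sees either $(x,v)$ or $(y,v+\gamma(xy))$ in that component. Choose $\chi$ uniformly and independently.

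Fix $k$ strategies. Say that two of them *clash* if they lie in different lanes $j<l$ and name the same element. Condition on all components except component $j$. In that component, the first strategy selects $(\hat x,\alpha)$ as a function of $(x,v)$. The second selects a label $\alpha'$ as a function of $(y,v+\gamma(xy))$. A clash requires one of two events.

- $\hat x=x$ and $\pi_{xy}(\alpha)=\alpha'$. This has probability at most the value, and hence at most $\delta$.
- $\hat x\ne x$ and $\hat x$ is adjacent to $y$. Given $(x,v)$, the vertex $y$ is uniform among at least $1/\delta$ neighbors of $x$, and at most one of these is adjacent to $\hat x$. So this also has probability at most $\delta$.

Thus some pair clashes with probability at most $k^2\delta=\varepsilon$. If there is no clash, then at most $k$ elements are named, each from a single lane. With probability at least $(1-1/k)^k$, none of them receives the color of its lane, and all strategies fail. The game is therefore $\big((1-1/k)^k-\varepsilon\big)$-evasive.

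Proposition 1 completes the proof. ∎

### 4.3 Consequences

**Corollary 1.** *For every fixed $k\ge2$, the $k$-CFP is NEXP-complete, even for the instances of Theorem 1 with out-degree $k+1$. In particular, it is not in P or NP.*

*Proof.* Use Lemma 1, and Theorem 1 with $\Delta=k+1$ and $\varepsilon=1/8$. The last claim follows from the nondeterministic time hierarchy theorem. ∎

For strictly faster pursuers the degree bound is optimal. If $s$ has at most $k$ children, then pursuers entering at time 1 can occupy all of them in time.

The next corollary rules out, unconditionally, any efficient deterministic team rule that succeeds whenever success is possible.

**Corollary 2.** *Fix $k\ge2$. Consider any deterministic polynomial-time rule that computes a pursuer's next action from the instance, the pursuer's index and its history. There is an instance with $V_k(1)=1$ on which this rule, started at time 1, lets the evader escape.*

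*Proof.* Suppose not. On the instances used for Corollary 1, the rule can be simulated against a given route in polynomial time. An instance is a Yes instance exactly when the rule succeeds on every route. Hence $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$. Then NEXP is closed under complement and equals NP, contradicting the nondeterministic time hierarchy theorem. ∎

## 5 The Approximation Threshold for the Capture Probability Problem

**Theorem 2.** *Fix $k\ge2$, and let $c_k=1-(1-1/k)^k$.*

1. *In exponential time one can compute a randomized single-pursuer policy whose $k$ independent copies capture every route with probability at least $c_kV_k(D)$. The computation also gives a $c_k$-approximation of $V_k(D)$.*
2. *For every constant $c\in(c_k,1]$, computing a $c$-approximation is NEXP-hard. It is therefore impossible in polynomial time, and impossible in exponential time unless EXP = NEXP.*

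*Proof.* For item 2, take $\Delta$ large and $\varepsilon$ small in Theorem 1. Then $V_k(1)=1$ on Yes instances and $V_k(1)<c$ on No instances.

For item 1, a single pursuer can imitate a uniformly chosen member of an optimal team, so $V_1(D)\ge V_k(D)/k$. Hence $k$ independent copies of an optimal single-pursuer policy capture each route with probability at least
$$1-(1-V_1(D))^k\ \ge\ 1-(1-V_k(D)/k)^k\ \ge\ c_kV_k(D).$$
The last step uses concavity. The left side is at most $V_k(D)$, so it is a $c_k$-approximation.

It remains to solve the single-pursuer problem. We use the sequence form of Koller et al. [1994], with equivalent histories merged. A *state* $I$ records the time, the current node, and the time and result of the latest reading of each sensor. There are exponentially many states. States in which capture occurs, or in which the time is at least $L$, are terminal and have one dummy action.

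Introduce variables $x(I,a)\ge0$ for states and actions, and put $x(I)=\sum_a x(I,a)$. Require $x(I)=1$ at the initial state. At any other state, require $x(I)$ to equal the sum of $x(I',a')$ over the pairs that can lead to $I$.

A reading determines all earlier readings of its sensor, so a route consistent with $I$ is consistent with each such predecessor $I'$. By induction on time, the policy that plays $a$ with probability $x(I,a)/x(I)$ reaches $I$ with probability $x(I)$ on every route consistent with $I$. Conversely, any randomized policy yields a feasible $x$: sum, over histories with state $I$, the probability that it makes the choices in that history and then plays $a$.

The capture probability on a route is the sum of $x(I)$ over the capture states consistent with it. Maximizing the least of these sums is a linear program of exponential size. ∎

## 6 Hardness on Restricted Networks

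In this section $k=2$, and travel times are written in binary.

### 6.1 A Fixed Network with Uncertain Travel Times

Call an edge *uncertain* if the evader may choose its travel time on that edge from a given interval of integers. These choices are part of the route.

**Theorem 3.** *There is a fixed DAG with three uncertain edges on which the 2-CFP is NEXP-complete, with only the travel times as input. Without uncertain edges, the 2-CFP is NEXP-complete on networks of bounded degree and bounded pathwidth.*

*Proof.* The proof of Lemma 1 applies unchanged. So does the proof of Proposition 1 when an offset is chosen from an interval as part of the scenario, with $W$ the sum of the largest offsets.

Gottesman and Irani [2009, Theorem 2.2] give a fixed tile set, with horizontal and vertical adjacency rules and a corner tile, for which the following problem is NEXP-complete. Given $N$ in binary, can the $N\times N$ grid be tiled with the corner tile in all four corners? We may assume $N\ge2$.

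Write a tiling row by row, ending each row with a separator. This gives a word $\omega_0\cdots\omega_B$ with $B=N(N+1)-1$. Each letter also carries a flag in $\{0,1\}$, and separators must have flag 1. Let $\Sigma$ be this alphabet. A tiling exists exactly when some word satisfies the following conditions.

- $C_1$: from $\omega_t$ to $\omega_{t+1}$ the flag does not decrease, and the horizontal rule holds if both letters are tiles.
- $C_2$: $\omega_t$ and $\omega_{t+N+1}$ are both separators, or are tiles obeying the vertical rule.
- Five positions are *pinned*. Positions $0$, $N-1$, $B-N$ and $B-1$ hold the corner tile, position $N-1$ has flag 0, and position $N$ holds a separator.

Indeed, the flags keep separators out of positions $0,\dots,N-1$, and $C_2$ then places all the separators correctly.

The inspection game has a hidden source, joined to a hidden hub by an arc with offset in $[0,B]$. The hub leads to lane-1 nodes $x$ and $x'$. For each pinned position $t$, an arc of offset $t$ leads from the source to a lane-1 node $x_t$. Lane 2 consists of three sinks $y_0,y_1,y_2$. The arcs between the lanes carry the following offsets and relations, where $\bot$ is a new symbol.

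| Arc | Offset | Relation |
|---|---|---|
| $x'y_0,\ x'y_1,\ x'y_2,\ xy_0$ | $0$ | equality |
| $xy_1$ | $1$ | $C_1$, or second entry $\bot$ |
| $xy_2$ | $N+1$ | $C_2$, or second entry $\bot$ |
| $x_ty_0$ | $0$ | second entry is a letter permitted at $t$ |

Let $A_1=\{\text{lane-1 nodes}\}\times\Sigma$ and $A_2=\Sigma\cup\{\bot\}$. Each lane-1 node $z$ also leads to a private hidden sink whose only exit is $\{z\}\times\Sigma$. Each $y_c$ has the exit $A_2$. In addition, for each arc $zy_c$ and each pair $(\alpha,\beta)\in\Sigma\times A_2$ outside its relation, $y_c$ has the exit consisting of all stations except $(z,\alpha)$ and $\beta$. Unspecified offsets are zero.

The first two kinds of exits force a cover to use both lanes, and force the lane-1 strategy to report its node truthfully. The remaining exits are then all detected exactly when the reported letters satisfy all the relations. The equalities make the letter reported at offset $t\le B$ a single letter $\omega_t$ at $x,x',y_0,y_1,y_2$. The other relations say that this word is valid. Conversely, a valid word gives a cover, with $\bot$ reported at offsets above $B$.

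A game that is not coverable is $\theta$-evasive for some $\theta>0$, by the uniform distribution on scenarios. Apply Proposition 1 with $\Delta=3$. The resulting DAG does not depend on $N$, and each of its three blocks has one uncertain edge.

For the second claim, replace the uncertain arc of the game by a chain of hidden two-way choices. They optionally add the offsets $1,2,\dots,2^{r-1}$ and $B-2^r+1$, where $r=\lfloor\log_2B\rfloor$. The possible totals are exactly $0,\dots,B$. The network now consists of three such chains and a bounded number of other nodes, so its degree and pathwidth are bounded. ∎

### 6.2 Node-Sweeping Policies on Binary Trees

On a tree, a policy is *node-sweeping* if it goes to a node only after determining the eventual state of every node of smaller depth [Sundaram et al., 2016]. Unless P = NP, the linear-time algorithm for one such pursuer has no polynomial-time extension to two.

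**Theorem 4.** *The 2-CFP is weakly NP-hard on binary trees, whether or not both policies are required to be node-sweeping.*

*Proof.* We reduce from Partition [Karp, 1972]. Let $a_1,\dots,a_n$ be positive integers with sum $S$. Take a path $s=v_1,\dots,v_{n+1}$ with edges of length $S+1$. For $i\le n$, attach a path $v_i\to w_i\to g_i$ with lengths $a_i$ and 1. Attach two goals $h_1,h_2$ to $v_{n+1}$ by edges of length 1. Let $d_p$ be the tree distance. Let $d_e=d_p$ on edges, except that each edge into a goal takes the evader an extra $S+1$.

The *lag* of a pursuer at node $z$ at time $t$ is $t-d_p(s,z)$. It starts at $D\ge1$ and never decreases. Capture is therefore possible only at a goal, with lag $S+1$.

Suppose $I_1,I_2$ partition the indices into two sets of weight $S/2$, and let $D=1$. Pursuer $j$ follows the main path and inspects $w_i$ for each $i\in I_j$. If $w_i$ is red, it goes to $g_i$ and waits. If a node of the main path is green, it stops. Otherwise it ends by waiting at $h_j$. Its lag before waiting is at most $1+S$. These policies are node-sweeping and guarantee capture.

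Conversely, suppose some team policy guarantees capture. The routes to $h_1$ and $h_2$ give the same readings until their common arrival time. In this *main run*, the two pursuers must therefore end at these two goals, each with lag $S+1$. Let $I_j$ contain those $i$ for which pursuer $j$ visits $w_i$ or $g_i$ in the main run. Each such $i$ adds at least $2a_i$ to its lag, so $\sum_{i\in I_j}a_i\le S/2$.

Suppose some $i$ lies in neither set. The route to $g_i$ ends before the main run does, so a pursuer that captures on it must deviate from the main run. Its first differing reading can only be at $v_{i+1}$ or a descendant of $v_{i+1}$. Flying from there to $g_i$ adds at least $2(S+1)$ to its lag, which prevents capture. Hence $I_1\cup I_2$ contains every index, and both sets have weight $S/2$. ∎

## 7 Conclusions and Future Work

A second pursuer, with no means of sharing its readings, makes pursuit on acyclic sensor networks provably intractable. Unless EXP = NEXP, even exponential time gives no better constant approximation of the capture probability than pursuers acting independently. Our results concern teams without communication, and they do not sharpen the lower bound for a single pursuer. It would be interesting to know whether the threshold $c_k$ persists on road networks without crossings, and how it changes when the pursuers may exchange a bounded number of bits.

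## Appendix A: Proof of Lemma 2

Let $\mathbb F$ be a finite field of characteristic 2. A multiset $S\subseteq\mathbb F^N$ is *$\rho$-biased* if every nontrivial additive character has average at most $\rho$ on $S$ in absolute value. A proper additive subgroup then contains at most a fraction $(1+\rho)/2$ of $S$. Such a multiset can be constructed in time polynomial in $N\log|\mathbb F|/\rho$ [Alon et al., 1992]. We use three further results.

**Low-degree test** [Ben-Sasson et al., 2003; see also Ben-Sasson et al., 2006]. There is an absolute constant $\alpha>0$ with the following property. Let $d\le|\mathbb F|/3$, $N\le\alpha|\mathbb F|/\log|\mathbb F|$ and $\eta\le\alpha$, and let $S$ be $\alpha/(N\log|\mathbb F|)$-biased. Suppose $f:\mathbb F^N\to\mathbb F$ is such that, on average over $v\in\mathbb F^N$ and $g\in S$, the function $t\mapsto f(v+tg)$ is $\eta$-close to a polynomial of degree at most $d$. Then $f$ is $4\eta$-close to a polynomial of total degree at most $Nd$.

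**Assignment testers** [Ben-Sasson et al., 2006; Dinur, 2007]. A Boolean circuit can be converted in polynomial time into a list of two-variable constraints, over a fixed alphabet, on its input bits and auxiliary variables. Every accepted input extends to a solution. If an input is at relative distance at least $\zeta$ from all accepted inputs, then every extension violates a fraction $\Omega(\zeta)$ of the constraints.

**Parallel repetition** [Raz, 1998]. If a two-prover game has value at most $1-\eta$, its $r$-fold product has value at most $\kappa^r$. Here $\kappa<1$ depends only on $\eta$ and the sizes of the answer sets.

A *periodic constraint* on unknown functions $\lambda,\lambda'$ asks that $(\lambda(v),\lambda'(v+\gamma))$ lie in a given relation. The *error* of an assignment to a list of such constraints is the fraction of violated pairs (constraint, $v$).

**Step 1: constant error with long labels.** It is NEXP-hard to decide 3-colorability of a graph on $\{0,1\}^n$ whose adjacency relation is given by a circuit [Papadimitriou and Yannakakis, 1986]. Put $N=2n$ and $z=(z',z'')\in\{0,1\}^N$. Build a 3-CNF formula $\varphi(z,a,b,w)$ that is satisfiable in $w$ exactly when the following hold: $a$ and $b$ encode colors, they are equal if $z'=z''$, and they differ if $z'$ and $z''$ are adjacent. The graph is 3-colorable exactly when some functions $a(z')$, $b(z'')$, $w(z)$ satisfy $\varphi$ for all $z$.

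Let $d=3N$. Choose $|\mathbb F|=\Theta(N^3)$ large enough for the low-degree test and for $3Nd\le|\mathbb F|/10$. Choose $S$ as that test requires, with bias at most $1/2$. Additively, $\mathbb F^N$ is $\mathbb F_2^m$ with $m=N\log_2|\mathbb F|$.

For a clause $C$, let $P_C$ be the product of a factor $\xi-1$ for each positive literal $\xi$ and a factor $\xi$ for each negative literal $\neg\xi$. Let $\Gamma$ be the set of vectors $(z,a,b,w,(c_{C,i}))$ over $\mathbb F$ that satisfy
$$P_C(z,a,b,w)=\sum_{i=1}^N z_i(z_i-1)\,c_{C,i}\qquad\text{for every clause }C.\tag{3}$$

One unknown is a function $H$ on $\mathbb F^N$ with components $(z,a,b,w,c)$. For each $g\in S$ there is also an unknown $\Lambda_g$, whose values are tuples of univariate polynomials of degree at most $d$. Impose five families of periodic constraints, where $g=(g',g'')$ ranges over $S$ and $t$ over $\mathbb F$:

1. $H(v)\in\Gamma$.
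2. $z(v+g)=z(v)+g$.
3. $a(v+(0,g''))=a(v)$.
4. $b(v+(g',0))=b(v)$.
5. $\Lambda_g(v)(t)=H(v+tg)$.

Repeat constraints so that the families have equal size. There are polynomially many constraints, the labels have polynomial length, and each relation can be checked in polynomial time.

If the graph is 3-colorable, take $z(v)=v$ and the multilinear extensions of $a,b,w$. Each $P_C$ then has degree at most $d$ and vanishes on $\{0,1\}^N$. Division by the polynomials $z_i(z_i-1)$ gives polynomials $c_{C,i}$ of degree at most $d$ that satisfy (3). Let $\Lambda_g(v)$ be the restriction of $H$ to the line $v+tg$. All constraints hold.

Conversely, suppose each family has error at most $\eta=\min(\alpha,1/200)$. By family 5, for each linear functional $\ell$, the function $\ell\circ H$ is $4\eta$-close to a polynomial $f_\ell$ of degree at most $Nd$. Distinct polynomials of this degree agree on at most a tenth of the points, so $\ell\mapsto f_\ell$ is linear. Thus $f_\ell=\ell\circ\hat H$ for a polynomial map $\hat H$ of degree at most $Nd$. A random $\ell$ separates two distinct vectors with probability at least $1/2$. So $H$ and $\hat H$ differ on at most a fraction $8\eta$ of the points.

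It follows that $\hat H$ has error at most $17\eta<1/10$ in each of families 1–4. The equations (3) for $\hat H$ have degree at most $3Nd$, so they hold identically. In each of families 2–4, for at least $4/5$ of the $g\in S$ the equation holds for at least half of all $v$, and hence for all $v$. The vectors $g\in\mathbb F^N$ for which it holds identically form an additive subgroup. By the bias of $S$, this subgroup is all of $\mathbb F^N$.

Therefore $\hat z(v)=v+v_0$ for a constant $v_0$. Moreover, $\hat a$ depends only on the first half of $v$, and $\hat b$ only on the second half. For Boolean $z$, evaluate $\hat H$ at $v=z-v_0$. By (3), every $P_C$ vanishes there. Reading the value 1 as true and all other values as false gives functions $a(z'),b(z''),w(z)$ that satisfy $\varphi$. So if the graph is not 3-colorable, every assignment has error at least $\eta/5$.

**Step 2: a fixed alphabet.** Pad the labels to a common length, and encode them with an explicit binary linear code of polynomial length and constant relative distance $\zeta$. For each constraint, apply an assignment tester to the circuit that accepts the encodings of label pairs satisfying it.

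Every code bit and every auxiliary variable becomes an unknown function of $v$. For a constraint with shift $\gamma$, the bits of the second label are evaluated at $v+\gamma$, and everything else at $v$. The new constraints are again periodic. Repeat them so that all old constraints produce equally many new ones, up to a factor of 2. Solutions of the old system extend to solutions of the new one.

Given any assignment to the new system, decode each bit string to a nearest encoding of a label. Wherever a decoded pair violates an old constraint, the pair of strings is at relative distance at least $\zeta/4$ from every accepted input. A constant fraction of the corresponding new constraints then fail. So if the graph is not 3-colorable, the error is at least an absolute constant $\eta'>0$.

**Step 3: small value.** Let $X$ be the list of constraints and $Y$ the set of unknowns occurring in them. A constraint is labeled by a pair of symbols. Join it to its two unknowns by edges with shifts $0$ and $\gamma$. The two partial maps return the first and the second symbol, and are defined only on pairs that satisfy the constraint. This Periodic Label Cover instance has value 1 if the graph is 3-colorable, and at most $1-\eta'/2$ otherwise.

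Its $r$-fold product is again periodic: edges are $r$-tuples of edges, shifts are concatenated, and maps act componentwise. By parallel repetition, a constant $r$ brings the value below $\delta$ in the second case. Finally, embed the two answer sets in a common alphabet. ∎

## Appendix B: Proof of Lemma 3

Take an instance from Lemma 2 with parameter $\delta/2$, where we may assume $\delta<1$. Let $r$ be its number of edges. We use two theorems from number theory [Iwaniec and Kowalski, 2004].

- *Linnik's theorem.* The least prime congruent to 1 modulo $n$ is at most polynomial in $n$.
- *Weil's bound.* If $\psi$ is a nontrivial additive character of $\mathbb F_p$ and $1\le\deg f<p$, then $\big|\sum_\tau\psi(f(\tau))\big|\le(\deg f-1)\sqrt p$.

Applying Linnik's theorem to a large multiple of $r$, we find in polynomial time a prime $p\equiv1\pmod r$ with $\sqrt p\ge8r|\Sigma|/\delta$. Assign to the edges $e$ the $r$ distinct cosets $C_e$ of the $r$-th powers in $\mathbb F_p^*$.

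Replace each vertex $w$ by copies $(w,z)$ with $z\in\mathbb F_p^2$. For each edge $e=xy$, each $z$ and each $t\in C_e$, join $(x,z)$ to $(y,z+(t,t^2))$. Give this edge the shift and the map of $e$. Every degree is at least $(p-1)/r\ge1/\delta$. The endpoints of a new edge determine $t$, and hence $e$, so the graph is simple.

Suppose a 4-cycle has consecutive parameters $t_1,\dots,t_4$. Then $t_1+t_3=t_2+t_4$ and $t_1^2+t_3^2=t_2^2+t_4^2$. Since $p$ is odd, $t_1$ equals $t_2$ or $t_4$. But two edges with a common endpoint and the same parameter coincide. So there are no 4-cycles.

A perfect labeling remains perfect when it is given to all copies. Now suppose the old value is at most $\delta/2$. Write $t=c\tau^r$, with $c\in C_e$ fixed and $\tau$ uniform in $\mathbb F_p^*$. For $(a,b)\ne(0,0)$, Weil's bound gives
$$\Big|\mathop{\mathbb E}_{t\in C_e}\psi(at+bt^2)\Big|\le\frac{(2r-1)\sqrt p+1}{p-1}\le\frac{4r}{\sqrt p}\le\frac{\delta}{2|\Sigma|}.$$
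By Fourier expansion and the Cauchy–Schwarz inequality, any sets $U,U'\subseteq\mathbb F_p^2$ therefore satisfy
$$\Pr_{z,\ t\in C_e}\big[z\in U,\ z+(t,t^2)\in U'\big]\le\frac{|U|\,|U'|}{p^4}+\frac{\delta}{2|\Sigma|}.$$

Fix a new labeling, an old edge $e=xy$ and a vector $v$. For each $\alpha$ in the domain of $\pi_e$, apply this inequality to
$$U=\{z:\lambda_{(x,z)}(v)=\alpha\},\qquad U'=\{z:\lambda_{(y,z)}(v+\gamma(e))=\pi_e(\alpha)\}.$$
Sum over $\alpha$, and average over $e$ and $v$. The product terms give the expected success probability of the old labeling obtained by choosing an independent uniform copy of every vertex, which is at most $\delta/2$. The error terms contribute at most $\delta/2$. Hence the new value is at most $\delta$. ∎
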